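# Estimation after Early Detection of Side Effects: The Exact Order of the Normal Approximation under Arbitrary Curtailment

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety monitoring of a treatment stops once too many side effects have been recorded, and their rate must then be estimated from a sample of random size. Wang and Boukai (2024a) proved that the post-test estimator is asymptotically normal for one binary side effect and one threshold rule. We treat every rule for which the event of having stopped does not depend on the order of the observations, and every $d$-dimensional response with a finite nonsingular covariance matrix.

Let $Y$ be the standardized response and $n$ the Average Sample Number (ASN), rounded up. We show that the error of the normal approximation over convex sets is at most $Cd^{7/4}\Lambda_n$, where $C$ is an absolute constant and
$$\Lambda_n=n^{-1/2}E\max_{i\le n}|Y_i|+E\big[|Y|^2;\,|Y|>\sqrt n\big].$$
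For every distribution of $Y$, the worst such rule, with randomization allowed, has an error of exact order $\Lambda_n$. Thus the rate $\mathrm{ASN}^{-1/2}$ holds uniformly over the rules if and only if the response is bounded. For the test of Wang and Boukai we obtain the exact rate of convergence and a bound on the coverage error of their confidence interval.

**Keywords:** Curtailed sampling; ASN; Berry–Esseen bound; Stein's method.

## 1 Introduction

During a vaccination campaign, adverse reactions are recorded as they occur, and the campaign is interrupted when the record becomes unacceptable. The same data are then used to estimate how frequent and how severe the reactions are. Since the data have determined the sample size, the usual normal approximation needs a separate justification.

Wang and Boukai (2024a) studied independent binary responses with side effect probability $\theta$. With $S_n$ the number of cases among the first $n$ individuals, their test of $H_0:\theta\le\theta_0$ terminates at
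$$M^*=\inf\{n:S_n\ge k^*+1\}\wedge N^*. \tag{1}$$
The design values are chosen to give prescribed error probabilities at $\theta_0$ and $\theta_0(1+\delta)$, so that $N^*\asymp\delta^{-2}$ and $k^*/N^*\to\theta_0$ as $\delta\to0$. Their main result (Theorem 5) states that, for fixed $\theta$, the estimator $\hat\theta_{M^*}=S_{M^*}/M^*$ satisfies
$$\sqrt{M^*}\,(\hat\theta_{M^*}-\theta)\xrightarrow{D}\mathcal N(0,\theta(1-\theta)),\qquad\delta\to0. \tag{2}$$
Wang and Boukai (2024b) extended this to two correlated side effects, each with its own threshold. Both are limit theorems for a specific rule. An actual protocol may combine many counts with severity scores and clustering criteria, and one would like to know the size of the error in (2) whatever the protocol is.

The classical route to (2) is the theorem of Anscombe (1952), which requires the sample size to be asymptotically equivalent to a deterministic sequence. This fails even for the rule that stops at the first occurrence of a rare reaction. The quantitative version of Landers and Rogge (1976) bounds the error by the square root of the relative fluctuation of the sample size. For (1) with $\theta>\theta_0$, it gives at best $\mathrm{ASN}^{-1/4}$.

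Finer results are known for first passage times of a random walk. They include the Berry–Esseen bound of Englund (1980) for renewal counts and the expansions of Woodroofe and Keener (1987), Lai and Wang (1994), and Wang and Liu (2002). These results use the form of the boundary. For a fixed sample size, Hall (1982) gives two-sided estimates of the error under a finite variance. We know of no published counterpart of those estimates for the class of rules considered here.

In Section 2 we define this class and derive an exact identity that all its members satisfy. The identity extends the exchangeability argument behind the unbiased estimators of Haldane (1945) and Pathak (1976). Section 3 contains the main result, Theorem 3, which determines the order of the worst error for every response distribution with finite variance. Its proof combines the identity with Stein's method in the form developed for convex sets by Götze (1991), Bentkus (2003) and Raič (2019). In Section 4 we return to binary side effects and to the rule (1). A discussion follows in Section 5, and the longer proofs are in Section 6.

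## 2 The Sequential Procedures

Let $\xi_1,\xi_2,\dots$ be i.i.d. records with values in a measurable space $\mathcal X$. A record contains everything observed on one individual, with arbitrary dependence among its entries. For each $n\ge1$, let $\mathcal R_n\subset\mathcal X^n$ be a measurable set of samples that call for termination. We require that
$$\mathcal R_n\text{ is invariant under permutations},\qquad \mathcal R_n\times\mathcal X\subset\mathcal R_{n+1}. \tag{3}$$
In words, a reason to stop does not depend on the order of the records and is not cancelled by a further record. Put
$$M=\inf\{n\ge1:(\xi_1,\dots,\xi_n)\in\mathcal R_n\}.$$
If $M<\infty$ a.s., we call $M$ a *curtailment rule* and write $\mu=E(M)$ for its ASN. By (3), $\mathbf 1[M\le n]$ is a symmetric function of $\xi_1,\dots,\xi_n$.

**Remark 1.** Fixed sample sizes and the rule (1) are curtailment rules. So are the first time that a cumulative nonnegative severity score exceeds a limit, and the first time that a given number of cases share a vaccine lot. The class is closed under finite minima and maxima, so it contains the rule of Wang and Boukai (2024b). For finite $\mathcal X$ it contains the curtailed version of every symmetric fixed-sample test, which stops as soon as the remaining records cannot change the decision. Wald's sequential probability ratio test does not in general satisfy (3).

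A curtailment rule need not be concentrated near its mean, but it is unlikely to stop much earlier. The proof is the blocking argument of Bollobás and Thomason (1987).

**Lemma 1.** *For every curtailment rule, $\mu<\infty$ and $P(M\le x)\le x/\mu$ for all $x>0$.*

*Proof.* Divide the first $jn$ records into $j$ blocks of length $n$. If one block lies in $\mathcal R_n$, then $M\le jn$ by (3). Hence $P(M>jn)\le P(M>n)^j$. Whenever $P(M\le n)>0$, it follows that
$$\mu\le n\sum_{j\ge0}P(M>jn)\le \frac{n}{P(M\le n)}.$$
This gives both assertions. $\square$

### 2.1 An Exact Identity

The next result compares the terminal sample with the sample that contains one more record.

**Theorem 1.** *Let $M$ be a curtailment rule, and let $V_i=v(\xi_i)\in\mathbb R^d$ be bounded with mean zero. For each $n$, let $\Psi_n\in\mathbb R^d$ be a symmetric measurable function of $\xi_1,\dots,\xi_n$, bounded uniformly in $n$. Then, with $L_n=V_1+\dots+V_n$,*
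$$E[L_M\cdot\Psi_M]=E\big[M\,(V_{M+1}-V_M)\cdot(\Psi_{M+1}-\Psi_M)\big]. \tag{4}$$

*Proof.* Let $I_n=\mathbf 1[M>n]$, so that $\mathbf 1[M=n]=I_{n-1}-I_n$. For $n\ge1$,
$$\begin{aligned}
E\big[(L_{n+1}-(n+1)V_{n+1})\cdot\Psi_{n+1}\,(I_n-I_{n+1})\big]
&=E\big[(L_n-nV_{n+1})\cdot\Psi_{n+1}\,I_n\big]\\
&=nE\big[(V_n-V_{n+1})\cdot\Psi_{n+1}\,I_n\big]\\
&=nE\big[(V_{n+1}-V_n)\cdot\Psi_{n+1}\,(I_{n-1}-I_n)\big].
\end{aligned}$$
The first equality holds because $\Psi_{n+1}I_{n+1}$ is symmetric in the first $n+1$ records. The second holds because $\Psi_{n+1}I_n$ is symmetric in the first $n$. The third holds because $\Psi_{n+1}I_{n-1}$ is unchanged when $\xi_n$ and $\xi_{n+1}$ are exchanged.

Since $\mu<\infty$, we may sum over $n$. As $L_1-V_1=0$, this gives
$$E[(L_M-MV_M)\cdot\Psi_M]=E[M(V_{M+1}-V_M)\cdot\Psi_{M+1}]. \tag{5}$$
The record $\xi_{M+1}$ is independent of the stopped $\sigma$-field $\mathcal F_M$ and is distributed as $\xi_1$. Thus $E[MV_{M+1}\cdot\Psi_M]=0$, and (4) follows. $\square$

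**Remark 2.** If $d=1$ and $M\ge2$, the choice $\Psi_n=1/(n-1)$ for $n\ge2$ in (5) gives $E[L_{M-1}/(M-1)]=0$. This is the Haldane–Pathak device of removing the bias by discarding the last observation.

## 3 Post-Test Estimation

Let $X_i=x(\xi_i)\in\mathbb R^d$ be the response of interest, with mean $\theta$ and nonsingular covariance matrix $\Sigma$. Here $d$ counts only the quantities being estimated; the rule may depend on any number of others. The post-test estimator is $\hat\theta_M=M^{-1}\sum_{i\le M}X_i$. Put
$$Y_i=\Sigma^{-1/2}(X_i-\theta),\qquad W_n=n^{-1/2}\sum_{i\le n}Y_i,$$
so that $W_M=\sqrt M\,\Sigma^{-1/2}(\hat\theta_M-\theta)$. With $\Phi_d$ the standard normal measure on $\mathbb R^d$, define
$$\mathcal E(M)=\sup_{A\in\mathcal C}\big|P(W_M\in A)-\Phi_d(A)\big|,$$
where $\mathcal C$ is the class of closed convex sets. By approximation, the supremum over all Borel convex sets is the same. Throughout, $|\cdot|$ is the Euclidean norm and $C$ is an absolute constant whose value may change from line to line.

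### 3.1 Accuracy of the Normal Approximation

We first treat a bounded response with a small integrable perturbation. In Lemma 2 and Theorem 2, $Y_i$ need not be exactly standardized. We assume only that $Y_i=Y_i'+Y_i''$, where both parts are functions of $\xi_i$ and, for some number $B$,
$$EY'=0,\quad \operatorname{Cov}(Y')=I_d,\quad |Y'|\le B,\quad E|Y'|^3\le B,\quad E|Y''|\le B/\mu. \tag{6}$$

Since $M$ may range over many scales, we work on one scale at a time. For $m>0$, let $\mathcal P_m$ be the set of functions $\psi:(0,\infty)\to[0,\infty)$ that vanish outside $[m,4m]$ and have Lipschitz constant at most $1/m$. Define
$$D_m=\sup_{\psi\in\mathcal P_m}\ \sup_{A\in\mathcal C}\big|E\big[\psi(M)\{\mathbf 1_A(W_M)-\Phi_d(A)\}\big]\big|,\qquad \omega_m=\min(1,m/\mu)^{3/4}.$$

**Lemma 2.** *Under (6), $D_m\le Cd^{3/4}Bm^{-1/2}\omega_m$ for every curtailment rule and every $m>0$.*

The proof is deferred to Section 6.

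**Theorem 2.** *Under (6), every curtailment rule satisfies $\mathcal E(M)\le Cd^{3/4}B/\sqrt\mu$.*

*Proof.* For $j\ge0$ let $m_j=2^{j-1}$. Let $\psi_j$ vanish outside $(m_j,4m_j)$, equal $1$ at $2m_j$, and be linear on $[m_j,2m_j]$ and on $[2m_j,4m_j]$. Then $\psi_j\in\mathcal P_{m_j}$ and $\sum_j\psi_j=1$ on $[1,\infty)$. Hence $\mathcal E(M)\le\sum_jD_{m_j}$. Lemma 2 gives the result, because
$$\sum_jm_j^{-1/2}\omega_{m_j}=\mu^{-3/4}\sum_{m_j\le\mu}m_j^{1/4}+\sum_{m_j>\mu}m_j^{-1/2}\le C\mu^{-1/2}. \tag{7}$$
$\square$

We now return to a standardized response and state the main result. Put
$$a_n=E\max_{i\le n}|Y_i|,\qquad \Lambda_n=\frac{a_n}{\sqrt n}+E\big[|Y|^2;\,|Y|>\sqrt n\big].$$
For every $x>0$ we have $a_n^2\le x^2+nE[|Y|^2;|Y|>x]$. Therefore $a_n=o(\sqrt n)$ and $\Lambda_n\to0$.

**Theorem 3.** *Suppose that $EY=0$ and $\operatorname{Cov}(Y)=I_d$.*

*(i) For every curtailment rule $M$, with $n=\lceil\mu\rceil$,*
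$$\sup_{A\in\mathcal C}\Big|P\big(\sqrt M\,\Sigma^{-1/2}(\hat\theta_M-\theta)\in A\big)-\Phi_d(A)\Big|\le Cd^{7/4}\Lambda_n. \tag{8}$$

*(ii) Suppose also that each record contains a uniform variable independent of its response, so that rules may be randomized. Let $\mathcal E_n^*$ be the supremum of $\mathcal E(M)$ over all curtailment rules with ASN equal to $n$. Then, for every fixed distribution of $Y$,*
$$0<\liminf_{n\to\infty}\frac{\mathcal E_n^*}{\Lambda_n}\le\limsup_{n\to\infty}\frac{\mathcal E_n^*}{\Lambda_n}\le Cd^{7/4}.$$

*Proof.* Let $\tau$ be the first index with $|Y_\tau|>2a_n$. Markov's inequality gives $P(\tau\le n)\le1/2$, and so
$$a_n\ge E[|Y_\tau|;\tau\le n]=\sum_{i\le n}P(\tau\ge i)\,E[|Y|;|Y|>2a_n]\ge\frac n2E[|Y|;|Y|>2a_n].$$
Splitting according to whether $|Y|\le\sqrt n$, we obtain
$$E[|Y|;|Y|>2a_n]\le \frac{2a_n}{n},\qquad E[|Y|^2;|Y|>2a_n]\le2\Lambda_n. \tag{9}$$

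Let $c_n=E[Y;|Y|>2a_n]$ and $\tilde Y=Y\mathbf 1[|Y|\le2a_n]+c_n$. Then $E\tilde Y=0$, $|\tilde Y|\le4a_n$ and $E|Y-\tilde Y|\le4a_n/n$. The covariance matrix $\Gamma$ of $\tilde Y$ satisfies
$$I_d-\Gamma=E[YY^{\top};|Y|>2a_n]+c_nc_n^{\top}.$$
This matrix is nonnegative definite, and by (9) its trace is at most $4\Lambda_n$.

We may assume $\Lambda_n\le1/8$, since otherwise (8) is trivial. The eigenvalues of $\Gamma$ then lie in $[1/2,1]$. The decomposition
$$\Gamma^{-1/2}Y=\Gamma^{-1/2}\tilde Y+\Gamma^{-1/2}(Y-\tilde Y)$$
satisfies (6) with $B=6da_n$. The class $\mathcal C$ is invariant under invertible linear maps, and $n\le2\mu$. By Theorem 2, the law of $W_M$ is therefore within $Cd^{7/4}a_n/\sqrt n$ of $\mathcal N(0,\Gamma)$, uniformly on $\mathcal C$.

For $0<s\le1$, the $\mathcal N(0,1)$ density is at least $s$ times the $\mathcal N(0,s^2)$ density. These two laws are thus within $1-s^2$ in total variation. After diagonalizing $\Gamma$, we see that $\mathcal N(0,\Gamma)$ is within $\operatorname{tr}(I_d-\Gamma)\le4\Lambda_n$ of $\Phi_d$. This proves (i) and the upper bound in (ii). The lower bound is proved in Section 6. $\square$

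**Remark 3.** By (8), the post-test estimator of a response with finite variance is asymptotically normal along any sequence of curtailment rules whose ASN tends to infinity. Anscombe's condition is not needed.

**Remark 4.** The sequence $a_n$ is bounded exactly when $Y$ is bounded. Hence $\mathcal E_n^*=O(n^{-1/2})$ if and only if the response is bounded, although a third moment suffices for this rate with a fixed sample size. Table 1 lists some cases of Theorem 3(ii), obtained from the usual orders of sample maxima.

*Table 1: Exact order of the worst error among curtailment rules with ASN $n$.*

| Response | Order of $\mathcal E_n^*$ |
|---|---|
| Bounded (indicators, severity grades) | $n^{-1/2}$ |
| Normal | $n^{-1/2}\sqrt{\log n}$ |
| Exponential | $n^{-1/2}\log n$ |
| $P(\lvert Y\rvert>x)\asymp x^{-p}$, $p>2$ | $n^{-1/2+1/p}$ |

## 4 Application to Binary Side Effect Data

Let $X_i$ be the indicator of one side effect, with $0<\theta<1$, and put $\sigma^2=\theta(1-\theta)$. Write $\Phi$ for the standard normal cdf.

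**Corollary 1.** *(i) For every curtailment rule and every $z>0$, we have $\mathcal E(M)\le C/(\sigma\sqrt\mu)$ and*
$$\Big|P\Big(|\hat\theta_M-\theta|\le z\sqrt{\hat\theta_M(1-\hat\theta_M)/M}\Big)-\{2\Phi(z)-1\}\Big|\le\frac{C(1+z^2)}{\sigma\sqrt\mu}. \tag{10}$$

*(ii) For the rule (1), with any $N^*\ge1$, $k^*\ge0$ and $\theta\in(0,1)$,*
$$\frac{\theta}{15\sqrt{N^*}}\le\mathcal E(M^*)\le\frac{C}{\sqrt{(1-\theta)\min\{N^*\theta,\;k^*+1\}}}. \tag{11}$$
*In particular, for each fixed $\theta$ the error in (2) has exact order $\delta$.*

*Proof.* (i) Condition (6) holds with $Y''=0$ and $B=1/\sigma$, so Theorem 2 gives the first claim. The event in (10) is $\{W_M^2\le z^2\hat\theta_M(1-\hat\theta_M)/\sigma^2\}$, and
$$|\hat\theta_M(1-\hat\theta_M)-\sigma^2|\le|\hat\theta_M-\theta|=\sigma|W_M|/\sqrt M.$$
Put $e_j=z^2/(\sigma\sqrt{m_j})$. Where $\psi_j(M)>0$, the event contains $\{|W_M|\le z-e_j\}$ and is contained in $\{|W_M|\le z+e_j\}$. The left side of (10) is therefore at most $\sum_j\{D_{m_j}+e_jE\psi_j(M)\}$. Lemma 1 gives $E\psi_j(M)\le4\omega_{m_j}$. Now apply Lemma 2 and (7).

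(ii) Let $x_0=\min\{N^*,(k^*+1)/\theta\}$. For $0<x<x_0$, Markov's inequality gives
$$P(M^*\le x)=P(S_{\lfloor x\rfloor}\ge k^*+1)\le x/x_0.$$
Hence $E(M^*)\ge x_0/2$, and (i) gives the upper bound.

At termination, either $M^*=N^*$ or $S_{M^*}=k^*+1$. Also, $|W_{M^*}|\le1$ implies $|S_{M^*}-\theta M^*|\le\sqrt{N^*}$. So $W_{M^*}$ takes at most
$$(2\sqrt{N^*}+1)+(2\sqrt{N^*}/\theta+1)\le6\sqrt{N^*}/\theta$$
values in $[-1,1]$. Some open subinterval of length at least $2\theta/(7\sqrt{N^*})$ contains none of them. The normal density exceeds $0.24$ there, which gives the lower bound. $\square$

The bounds (10) and (11) hold for all parameter values, so $\theta$ may approach $\theta_0$ or $0$ as the design changes. For $d$ side effects estimated jointly, let $\ell$ be the least eigenvalue of $\Sigma$. Then (6) holds with $Y''=0$ and $B=d^{3/2}/\sqrt\ell$, so that
$$\mathcal E(M)\le Cd^{9/4}/\sqrt{\ell\mu}.$$
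With $d=2$, this supplies a rate for the joint limit theorem of Wang and Boukai (2024b).

As an illustration, the COVID-19 data analyzed by Wang and Boukai (2024a) contain $53$ allergic reactions among $19821$ participants. They regard these data as the outcome of the rule (1). By (10), the same interval has the same error bound under any protocol satisfying (3) with the same ASN, including one driven by other reactions. The plug-in value of $1/(\sigma\sqrt\mu)$ is about $53^{-1/2}\approx0.14$, so the bound is governed by the number of cases. Since $C$ has not been evaluated, this figure indicates only the scale of the bound.

## 5 Summary and Discussion

Theorem 3 replaces the limit theorem (2) by a finite-sample bound. It holds jointly for any number of responses with finite nonsingular covariance, and it depends on the curtailment rule only through the ASN. Its order is attained for every response distribution. The proof of the lower bound shows where the term $a_n/\sqrt n$ comes from: a rule that stops at the first extreme response forces exactly one such response into the sample.

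Part (ii) concerns the worst rule, and a particular rule may do better. We do not claim that the powers of $d$ are optimal. For a fixed sample size, Raič (2019) has the factor $d^{1/4}$ in front of the third moment, and Ling (2026) reports an absolute constant. The best dependence on $d$ under curtailment remains open, as does a useful numerical value for $C$.

## 6 Technical Results and Proofs

For $A\in\mathcal C$ and $\rho>0$, let $A^\rho$ be the closed $\rho$-neighborhood of $A$. Let $A^{-\rho}$ be the set of centers of the closed balls of radius $\rho$ contained in $A$. Both sets are in $\mathcal C$. We use the following bound of Ball (1993); see Proposition 1.1 and Theorem 1.2 of Raič (2019) for this form.

**Lemma 3.** *For all $A\in\mathcal C$ and $\rho>0$, $\Phi_d(A^\rho\setminus A^{-\rho})\le8d^{1/4}\rho$.*

Below, $Z$ is a standard normal vector independent of the records, and $\Delta$ is the Laplacian. We write $|\nabla^kf|$ for the operator norm of the $k$th derivative. By polarization, $|\nabla^kf|\le C\sup_{|e|=1}|\partial_e^kf|$ for $k\le4$.

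### Proof of Lemma 2

Write $W=W_M$, $D=D_m$, $\omega=\omega_m$ and $\lambda=B/\sqrt m$. Every $\psi\in\mathcal P_m$ is at most $3/2$. Lemma 1 and Markov's inequality give
$$P(M\le4m)^{3/4}\le4\omega,\qquad E\psi(M)\le6\omega,\qquad \frac m\mu E\psi(M)\le2\omega. \tag{12}$$
In particular $D\le6\omega$, so we may assume $\lambda\le1$. Note that $d\le B^2=\lambda^2m$. Fix $\varepsilon\in[\lambda,1]$, to be chosen at the end, and put
$$K=d^{3/4}\omega+D/\varepsilon.$$

**Step 1: Moment bounds.** Write $W=W'+W''$ according to $Y=Y'+Y''$. By Wald's identity,
$$E[\psi(M)|W''|]\le\frac{3}{2\sqrt m}\min(\mu,4m)\frac B\mu\le6\lambda\omega. \tag{13}$$
Let $l=\lfloor4m\rfloor$. By optional sampling,
$$E\Big|\sum_{i\le M\wedge l}Y_i'\Big|^4\le E\Big|\sum_{i\le l}Y_i'\Big|^4\le3l^2d^2+lB^2d\le Cm^2d^2.$$
Hölder's inequality and (12) give $E[\psi(M)|W'|]\le C\sqrt d\,\omega$. Together with (13), this yields
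$$E[\psi(M)|W|]\le C\sqrt d\,\omega. \tag{14}$$

**Step 2: The Stein equation.** Fix $A\in\mathcal C$. For $\varepsilon\le s\le\pi/2$, let $u_s(w)=P(w\cos s+Z\sin s\in A)$. For a unit vector $e$,
$$\partial_e^ku_s(w)=\cot^k\!s\;E\big[\mathbf 1_A(w\cos s+Z\sin s)H_k(e\cdot Z)\big], \tag{15}$$
where $H_k$ is the $k$th Hermite polynomial. Also, $\partial_su_s=\tan s\,(\Delta u_s-w\cdot\nabla u_s)$ and $Eu_s(Z)=u_{\pi/2}=\Phi_d(A)$. Define
$$g(w)=-\int_\varepsilon^{\pi/2}\{u_s(w)-\Phi_d(A)\}\tan s\,ds.$$
The integral converges, because (15) gives $|u_s(w)-\Phi_d(A)|\le(|w|+\sqrt d)\cot s$. Differentiating under the integral, we obtain
$$\Delta g-w\cdot\nabla g=u_\varepsilon-\Phi_d(A), \tag{16}$$
$$|\nabla g|\le C,\qquad|\nabla^2g|+|\nabla^3g|\le C/\varepsilon,\qquad|\nabla^4g|\le C/\varepsilon^2. \tag{17}$$

We need sharper bounds on average. Put
$$g^*(w)=\sup_{|x-w|\le2\lambda}|\nabla^4g(x)|,\qquad \kappa(w)=E\,\nabla^3g(w)[Y',Y',Y'].$$
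We claim that, for every $\psi\in\mathcal P_m$,
$$E[\psi(M)|\nabla u_\varepsilon(W)|]\le CK,\qquad E[\psi(M)g^*(W)]\le CK/\varepsilon,\qquad |E[\psi(M)\kappa(W)]|\le CBK. \tag{18}$$

Let $|x-w|\le2\lambda$ and $1\le k\le4$. Since $EH_k(e\cdot Z)=0$, we may subtract $\mathbf 1_A(w\cos s)$ from the indicator in (15), evaluated at $x$. The difference vanishes unless $w\cos s\in A^\rho\setminus A^{-\rho}$, where $\rho=2\lambda+|Z|\sin s$. By rotational invariance,
$$\sup_{|x-w|\le2\lambda}|\nabla^ku_s(x)|\le C\cot^k\!s\;E\big[|H_k(Z_1)|\,\mathbf 1[w\cos s\in A^\rho\setminus A^{-\rho}]\big].$$
For fixed $\rho$, the definition of $D$ and Lemma 3, applied to $A/\cos s$, give
$$E\big[\psi(M)\mathbf 1[W\cos s\in A^\rho\setminus A^{-\rho}]\big]\le2D+Cd^{1/4}\omega\rho/\cos s.$$
Since $s\ge\varepsilon\ge\lambda$, we have $E[|H_k(Z_1)|\rho]\le Cs\sqrt d$ and $D\le sK$. Hence
$$E\Big[\psi(M)\sup_{|x-W|\le2\lambda}|\nabla^ku_s(x)|\Big]\le C\cot^k\!s\,\frac{sK}{\cos s}\le CK\cot^{k-1}\!s.$$
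The case $k=1$, $s=\varepsilon$ is the first bound in (18). The case $k=4$, integrated against $\tan s\,ds$, gives the second.

For the third bound, note that for each value of $Z$ the indicator in (15) is that of a closed convex set of $w$'s. Therefore
$$\big|E[\psi(M)\partial_e^3u_s(W)]-E\psi(M)\,E\partial_e^3u_s(Z)\big|\le CD\cot^3\!s.$$
Differentiating $Eu_s(Z+xe)=P(Z+xe\cos s\in A)$ three times at $x=0$ gives $|E\partial_e^3u_s(Z)|\le C\cos^3\!s$. Integration against $\tan s\,ds$ now yields
$$|E[\psi(M)\partial_e^3g(W)]|\le C(\omega+D/\varepsilon)\le CK.$$
This holds for every unit vector $e$, and $E|Y'|^3\le B$. The third bound in (18) follows.

**Step 3: Application of the identity.** Apply Theorem 1 with $V_i=Y_i'$ and $\Psi_n=\psi(n)n^{-1/2}\nabla g(W_n)$. The function $\psi(x)/\sqrt x$ has Lipschitz constant at most $2m^{-3/2}$ and vanishes for $x\ge4m$. Its increment from $M$ to $M+1$ thus contributes at most $C\lambda P(M\le4m)\le C\lambda\omega$ to the right side of (4). On the left side, (13) allows us to replace $W'$ by $W$ at a cost of $C\lambda\omega$. Hence
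$$E[\psi(M)W\cdot\nabla g(W)]=E\big[\psi(M)\sqrt M\,(Y_{M+1}'-Y_M')\cdot\{\nabla g(W_{M+1})-\nabla g(W)\}\big]+O(\lambda\omega).$$
The constants implied by $O(\cdot)$ in this proof are absolute.

Put $r=(M+1)^{-1/2}$ and $b=1-r\sqrt M$. Then
$$0\le b\le\frac1{2M},\qquad b=\frac{r^2+b^2}{2},\qquad W_{M+1}=W+\eta+rY_{M+1}'',$$
where $\eta=rY_{M+1}'-bW$. By (17), (6) and (12), omitting $rY_{M+1}''$ changes the last expectation by at most
$$\frac{CB^2}{\mu\varepsilon}E\psi(M)=\frac{C\lambda^2}{\varepsilon}\cdot\frac m\mu E\psi(M)\le C\lambda\omega.$$
Writing $y=Y_M'$ and
$$G=\sqrt M\,E\big[(Y_{M+1}'-y)\cdot\{\nabla g(W+\eta)-\nabla g(W)\}\,\big|\,\mathcal F_M\big],$$
we arrive at
$$E[\psi(M)W\cdot\nabla g(W)]=E[\psi(M)G]+O(\lambda\omega). \tag{19}$$

**Step 4: Expansion of $G$.** All functions in this step are evaluated at $W$. We show that, on $\{m<M<4m\}$,
$$\Big|G-\Delta g-\frac{\sqrt M}{2(M+1)}\kappa\Big|\le C|W''|+C\lambda\big(1+|W|+|\nabla u_\varepsilon|+\lambda g^*\big). \tag{20}$$
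By (17) and the inequality $d/\varepsilon\le B\sqrt m$, each of the three terms on the left is at most $CB\sqrt M$ in absolute value. So (20) holds when $|W''|>B\sqrt M$.

Otherwise $|W|\le2B\sqrt M$, which gives $b|W|\le\lambda$ and $|\eta|\le2\lambda$. We also have $bB\sqrt M\le\lambda$ and $bd\le\lambda^2$. Expand $\nabla g(W+\eta)$ to second order. Given $\mathcal F_M$, the vector $Y_{M+1}'$ has mean zero and covariance $I_d$, so
$$G=\sqrt M\Big\{r\Delta g+b\nabla^2g[y,W]+\frac{r^2}2\kappa-rb\,W\cdot\nabla\Delta g-\frac{r^2}2\,y\cdot\nabla\Delta g-\frac{b^2}2\nabla^3g[y,W,W]\Big\}+J_0.$$
Using $g^*\le C/\varepsilon^2\le C/\lambda^2$ for the part that involves $W$, the remainder satisfies
$$|J_0|\le CB\sqrt M\,(r^3B+b^3|W|^3)\,g^*\le C\lambda^2g^*+C\lambda|W|.$$

The term $y\cdot\nabla\Delta g$ needs care, because the last response $y$ may depend strongly on $W$. Differentiating (16) gives
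$$y\cdot\nabla\Delta g=y\cdot\nabla u_\varepsilon+y\cdot\nabla g+\nabla^2g[y,W].$$
Substitute this, and use $r\sqrt M=1-b$ and $b-r^2/2=b^2/2$. We obtain
$$G=\Delta g+\frac{\sqrt M}{2(M+1)}\big\{\kappa-y\cdot(\nabla u_\varepsilon+\nabla g)\big\}+J_0+J_1,$$
where
$$J_1=-b\Delta g-(1-b)b\,W\cdot\nabla\Delta g+\frac{\sqrt M\,b^2}2\big\{\nabla^2g[y,W]-\nabla^3g[y,W,W]\big\}.$$
By (17) and the bounds on $b$ just noted,
$$|J_1|\le C\lambda^2(1+|W|)/\varepsilon\le C\lambda(1+|W|).$$
Since $|y|/\sqrt M\le\lambda$, this proves (20).

Now let $\tilde\psi(x)=\psi(x)\sqrt{mx}/\{2(x+1)\}$. On $[m,4m]$, the function $\sqrt{mx}/(x+1)$ is at most $1$ and has Lipschitz constant at most $1/(2m)$. Hence $\tilde\psi\in\mathcal P_m$, and (18) gives
$$\Big|E\Big[\psi(M)\frac{\sqrt M}{2(M+1)}\kappa(W)\Big]\Big|=m^{-1/2}\big|E[\tilde\psi(M)\kappa(W)]\big|\le C\lambda K.$$
Multiply (20) by $\psi(M)$, take expectations, and use (12)–(14) and (18). In view of (16) and (19), the result is
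$$\big|E[\psi(M)\{u_\varepsilon(W)-\Phi_d(A)\}]\big|\le C\lambda K. \tag{21}$$

**Step 5: Removal of the smoothing.** Define the signed measure $\nu(A)=E[\psi(M)\{\mathbf 1_A(W)-\Phi_d(A)\}]$. The left side of (21) equals $|E\nu(A/\cos\varepsilon+Z\tan\varepsilon)|$. Since $A$ was arbitrary,
$$|E\nu(A+Z\tan\varepsilon)|\le C\lambda K\qquad\text{for all }A\in\mathcal C. \tag{22}$$
Let $\rho=2\sqrt d\tan\varepsilon\le4\sqrt d\,\varepsilon$. For $|x|\le\rho$,
$$A^{-2\rho}\subset A^{-\rho}+x\subset A\subset A^\rho+x\subset A^{2\rho}.$$
By Lemma 3 and (12), for such $x$,
$$\nu(A^{-\rho}+x)-Cd^{3/4}\varepsilon\omega\le\nu(A)\le\nu(A^\rho+x)+Cd^{3/4}\varepsilon\omega.$$
The event $|Z\tan\varepsilon|\le\rho$ has probability at least $3/4$. On its complement we use $|\nu|\le D$ on $\mathcal C$. Applying (22) to $A^\rho$ and to $A^{-\rho}$ gives
$$|\nu(A)|\le C\lambda K+Cd^{3/4}\varepsilon\omega+D/3.$$
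Take the supremum over $A$ and $\psi$, and recall the definition of $K$. For an absolute constant $C_1\ge1$,
$$D\le C_1d^{3/4}\varepsilon\omega+C_1\lambda D/\varepsilon.$$
If $2C_1\lambda\le1$, the choice $\varepsilon=2C_1\lambda$ gives $D\le4C_1^2d^{3/4}\lambda\omega$. Otherwise $D\le6\omega\le12C_1\lambda\omega$. $\square$

### Proof of the lower bound in Theorem 3(ii)

In this proof, constants may depend on the distribution of $Y$. Suppose that $\mathcal E_n^*=o(\Lambda_n)$ along a subsequence, to which we restrict $n$. Let $V$ be one of the $2d$ signed coordinates $\pm Y^{(j)}$, and put
$$\chi_M(t)=E\exp\Big(\mathrm i\,tM^{-1/2}\sum_{i\le M}V_i\Big).$$
Fix a smooth function $h\ge0$, supported in $[1,2]$ and not identically zero. The function $x\mapsto\int h(t)e^{\mathrm itx}dt$ has an integrable derivative. Half-spaces are convex, so integration by parts gives
$$\int h(t)\{\chi_M(t)-e^{-t^2/2}\}\,dt=O(\mathcal E_n^*)=o(\Lambda_n), \tag{23}$$
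uniformly over rules with ASN $n$. From now on, $t\in[1,2]$.

**Step 1: The fixed sample size.** This step follows the leading term approach of Hall (1982). Let
$$r_n(t)=nE\Big[e^{\mathrm itV/\sqrt n}-1-\frac{\mathrm itV}{\sqrt n}+\frac{t^2V^2}{2n}\Big].$$
By (9), $|r_n(t)|\le CE[V^2\min(1,|V|/\sqrt n)]\le C\Lambda_n$. Also $1/n=O(\Lambda_n^2)$, because $a_n\ge E|Y|$. For the rule $M\equiv n$, it follows that
$$\chi_M(t)=\Big(1+\frac{r_n(t)-t^2/2}{n}\Big)^n=e^{-t^2/2}\{1+r_n(t)+O(\Lambda_n^2)\}.$$
There is $c>0$ with $\cos x-1+x^2/2\ge c\min(x^2,x^4)$ for all real $x$. The real part of (23) therefore gives
$$E[V^2\min(1,V^2/n)]=o(\Lambda_n). \tag{24}$$
This holds for every coordinate, and $|Y|\le\sqrt d\max_j|Y^{(j)}|$. Hence $E[|Y|^2;|Y|>\sqrt n]=o(\Lambda_n)$, and so
$$a_n/\sqrt n\sim\Lambda_n. \tag{25}$$

**Step 2: An extreme event.** Using the uniform variable to break ties, choose a number $x_n$ and a set $F$ of records such that
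$$P(F)=1/n,\qquad \{V>x_n\}\subset F\subset\{V\ge x_n\}.$$
For large $n$, the numbers $x_n$ are positive and bounded away from zero. Put $q=E[V\mid F]$. Then
$$q=x_n+nE(V-x_n)^+\ge E\max_{i\le n}V_i^+.$$
The norm $|Y|$ is at most the sum of $V^+$ over the $2d$ signed coordinates. Passing to a further subsequence, we may thus fix $V$ so that $q\ge a_n/(2d)$.

By the Cauchy–Schwarz inequality, $q^2\le nE[V^2;F]=o(n)$. By (24) and (25), for each $\epsilon\in(0,1)$,
$$E\big[V\mathbf 1[V>\epsilon\sqrt n]\,\big|\,F\big]\le\epsilon^{-3}\sqrt n\,E[V^2\min(1,V^2/n)]=o(q). \tag{26}$$

**Step 3: Comparison of two rules.** Let $M_1$ stop at the first record in $F$. Let $M_2$ stop at the first record whose uniform variable is at most $1/n$. Both are curtailment rules, and both are geometric with mean $n$.

For $k\ge1$, let $\phi$, $\phi_1$ and $\phi_0$ be the expectations of $e^{\mathrm itV/\sqrt k}$ taken unconditionally, given $F$, and given $F^c$, respectively. Put $\zeta=\phi_1-\phi_0$. Then
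$$\phi=\phi_0+\zeta/n,\qquad \zeta=\frac{n}{n-1}(\phi_1-\phi).$$
Given $M_1=k$, the normalized sum has characteristic function $\phi_0^{k-1}\phi_1$. Given $M_2=k$, it has characteristic function $\phi^k$. Their difference is
$$Q_k=\phi_0^{k-1}\phi_1-\phi^k=\zeta\Big(\phi_0^{k-1}-\frac1n\sum_{l=0}^{k-1}\phi^l\phi_0^{k-1-l}\Big). \tag{27}$$
We have $|\phi-1|\le2/k$ and $|\phi_1-1|\le2q/\sqrt k$, and $q$ is bounded away from zero. Hence
$$|\zeta|\le Cq/\sqrt k,\qquad |Q_k|\le Cqk^{-1/2}(1+k/n). \tag{28}$$

Now take $k=\lceil nx\rceil$ with $x>0$ fixed. Since $V>0$ on $F$,
$$\Big|\phi_1-1-\frac{\mathrm itq}{\sqrt k}\Big|\le\frac{2\epsilon\sqrt n\,q}{k}+\frac4{\sqrt k}E\big[V\mathbf 1[V>\epsilon\sqrt n]\,\big|\,F\big].$$
By (26), and since $\epsilon$ is arbitrary, $\sqrt n\,\zeta/q\to\mathrm it/\sqrt x$. Each product $\phi^l\phi_0^{k-1-l}$ in (27) differs from $\phi^{k-1}$ by at most $k|\zeta|/n$, which tends to zero. Also $\phi^{k-1}\to e^{-t^2/2}$. Therefore
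$$\frac{\sqrt n}q\,Q_{\lceil nx\rceil}\longrightarrow\mathrm it\,e^{-t^2/2}\,x^{-1/2}(1-x).$$

Averaging over the common geometric distribution of $M_1$ and $M_2$, we have
$$\frac{\sqrt n}q\{\chi_{M_1}(t)-\chi_{M_2}(t)\}=\int_0^\infty\Big(1-\frac1n\Big)^{\lceil nx\rceil-1}\frac{\sqrt n}q\,Q_{\lceil nx\rceil}\,dx.$$
By (28), the integrand is dominated by $Ce^{-x}x^{-1/2}(2+x)$, uniformly in $t$. Since $\int_0^\infty x^{-1/2}(1-x)e^{-x}dx=\sqrt\pi/2$, dominated convergence gives
$$\frac{\sqrt n}q\int h(t)\{\chi_{M_1}(t)-\chi_{M_2}(t)\}\,dt\longrightarrow\frac{\mathrm i\sqrt\pi}2\int h(t)\,t\,e^{-t^2/2}\,dt\ne0.$$
On the other hand, $q/\sqrt n\ge a_n/(2d\sqrt n)\sim\Lambda_n/(2d)$. So (23), applied to $M_1$ and to $M_2$, shows that the left side tends to zero. This contradiction completes the proof of Theorem 3. $\square$
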